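# How much must be known about the design to estimate a high-dimensional signal-to-noise ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the proportion of explained variation in Gaussian linear regression with $n$ observations and $p\ge n^{1+\varsigma}$ covariates, for a fixed $\varsigma>0$. The regression vector is unrestricted, and the spectrum of the design covariance $\Sigma$ lies in a fixed interval $[1/M,M]$ with $M>1$. Verzelen and Gassiat showed that the minimax quadratic risk is of order $(p/n^2)\wedge1$ when $\Sigma$ is known, and that consistency can be impossible when it is not. We quantify the knowledge that separates these situations. First, the risk over any class of such covariance matrices is at least a constant times a power of the volume radius of the class. For $p\ge n^{3/2}$ this bound is sharp: up to constants, operator norm balls are the easiest classes of a given volume, and the plug-in estimator is optimal on them. For every $\varsigma$, a deterministic $B$-bit summary of $\Sigma$ can give consistency if and only if $p/n^2\to0$ and $B/p^2\to\infty$. Second, if the summary may use a random seed shared with the statistician, the minimax risk is of exact order $\min\{1,(p/n^2)(1+p^2/B)\}$.

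## 1 Introduction

### 1.1 Motivations

Many heritability estimators that avoid sparsity assumptions rely on the covariance matrix of the genetic markers. This matrix is rarely available in full. More often one has a structural assumption about it, or a compressed version supplied by someone else. This paper asks how much knowledge of this kind is needed.

We observe $Y=(y_1,\dots,y_n)^T$ and the matrix $X\in\mathbb R^{n\times p}$ with rows $x_i^T$, where
$$y_i=x_i^T\beta+\epsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\tag{1}$$
and all the $x_i$ and $\epsilon_i$ are independent. Both $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown. The covariance belongs to the set $\Xi[M]$ of symmetric matrices with spectrum in $[1/M,M]$. With $\Omega=\Sigma^{-1}$, the proportion of explained variation is
$$\eta=\frac{\beta^T\Sigma\beta}{\operatorname{Var}(y_1)}=\gamma^T\Omega\gamma,\qquad \gamma=\frac{\Sigma\beta}{\sqrt{\operatorname{Var}(y_1)}}.\tag{2}$$

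For $n\le p\le n^2$, Verzelen and Gassiat [19] established three facts.

- If $\Sigma$ is known, the minimax quadratic risk is of order $p/n^2$.
- An approximation of $\Omega$ can be substituted for $\Omega$, at the price of its error in operator norm.
- If $\Sigma$ is unknown, $p/n^{1+\varsigma}\to\infty$ and $M$ is large enough, no estimator is consistent.

They conclude informally that the problem becomes intractable when the class of covariance matrices is too large. Their proof, however, uses two specific rotation invariant priors, and says nothing about a class that these priors miss. Since $\eta$ is a single number, one could hope that a mild but well chosen restriction on $\Sigma$ restores consistency. We show that no deterministic restriction does so unless it has very small volume. Randomized information about $\Sigma$ can be much more economical, and we determine by how much.

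### 1.2 Main results

Throughout this subsection, $p\ge n^{1+\varsigma}$, and constants depend on $M>1$ and $\varsigma>0$. Let $q=p(p+1)/2$. The *volume radius* $v(\mathcal U)$ of a set $\mathcal U$ of symmetric matrices is the radius of an operator norm ball with the same $q$-dimensional volume.

Our first result, Theorem 2.1, applies to every nonempty Borel class $\mathcal U\subset\Xi[M]$. The minimax risk over $\mathcal U$ is at least of order
$$\Big(\frac p{n^2}\wedge1\Big)+v(\mathcal U)^{2a},$$
where $a$ depends only on $\varsigma$. When $p\ge n^{3/2}$ we obtain $a=1$, which matches the plug-in bound of [19] on balls. When $p=o(n^{3/2})$ the value $a=1$ is impossible, and we do not determine the best exponent.

We then let an encoder who knows $\Sigma$, but neither $(\beta,\sigma)$ nor the data, give the statistician a summary of $B$ bits. Deterministic summaries are covered by the volume bound (Corollary 3.1). Our second result, Theorem 3.2, gives the exact order of the risk for summaries that use a shared random seed. For $C\sqrt p/n\le\delta\le c$, the number of bits necessary and sufficient to reach the risk $\delta^2$ is of order
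$$p^2\log\frac1\delta\quad\text{(deterministic)},\qquad\qquad \frac{p^3}{n^2\delta^2}\quad\text{(randomized)}.$$
For small $\varsigma$, $p=n^{1+\varsigma}$ and fixed $\delta$, the second quantity is nearly linear in $p$, while the first remains quadratic.

**Table 1.** Order of the minimax quadratic risk for $n^{1+\varsigma}\le p\le n^2$.

| Knowledge of $\Sigma$ | Further condition | Minimax risk |
|---|---|---|
| Complete [8, 19] | none | $p/n^2$ |
| Ball of radius $v$ in $\Xi[M]$ | $p\ge n^{3/2}$ | $p/n^2+v^2$ |
| Any class of volume radius $v$ | $p\ge n^{3/2}$ | at least $p/n^2+v^2$ |
| $B$ deterministic bits | $p\ge n^{3/2}$ | $p/n^2+2^{-2B/q}$ |
| $B$ deterministic bits | none | between $p/n^2+2^{-2aB/q}$ and $p/n^2+2^{-2B/q}$ |
| $B$ randomized bits | none | $\min\{1,\ p/n^2+p^3/(n^2B)\}$ |

### 1.3 Related work

The rate $p/n^2$ for known $\Sigma$ goes back to Dicker [8], who also considered plug-in versions of his estimator. After [19], the closest statistical work is that of Kong and Valiant [12]. They approximate $\Omega$ by a polynomial in $\Sigma$. For well-conditioned designs and fixed accuracy $\delta$, they show that the required sample size is $p^{1-\Theta(1/\log(1/\delta))}$. Proposition 2.3 below is a partial converse to their method, valid for arbitrary classes. Lu [13] obtains minimax rates for linear functionals with unknown covariance when $p/n$ stays bounded and bounded away from one. Cai and Guo [6] use unlabelled observations to estimate the explained variance when $\beta$ is sparse. These lower bounds all concern specific parameter spaces. We know of no earlier bound for an arbitrary class of covariance matrices or for an arbitrary summary.

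In the sketching of quadratic forms, Andoni et al. [2] show that a positive semidefinite $p\times p$ matrix needs order $p^2$ bits if all queries must be answered correctly. About $p/\delta^2$ bits are necessary and sufficient if each query need only be answered with constant probability. Our two kinds of summary parallel this distinction, but our bounds do not follow from theirs, for two reasons. The query $\gamma$ is seen only through noise of norm about $\sqrt{p/n}$, which produces the extra factor $(p/n)^2$. The statistician also holds a sample that is informative about $\Sigma$, so two distant matrices with the same summary need not be confused.

In estimation under communication constraints [4, 11, 17], it is usually the data that are compressed. A term of the form $2^{-CB/p^2}$ appears in [17] for estimating the whole covariance matrix. Here such a term is forced by a single scalar target.

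Our proofs borrow several ideas:

- Ekeland's variational argument [9], and the idea of exploiting a gradient of low complexity, as in Eldan [10];
- decoupling by repeated use of the Cauchy–Schwarz inequality [7], and a small singular value estimate of Szarek's type [18];
- one-bit Gaussian measurements [16];
- a chain of rotations, which resembles $k$-fold forrelation [1] and is analysed by a coupling in the spirit of Oliveira [14].

### 1.4 Notation and organization

We write $\mathbb S_p$ for the symmetric $p\times p$ matrices with the Frobenius inner product, $\operatorname{vol}$ for its Lebesgue measure, and $\mathbb S_p^0$ for the subspace of traceless matrices. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. Thus
$$v(\mathcal U)=\left(\frac{\operatorname{vol}(\mathcal U)}{\operatorname{vol}\{A\in\mathbb S_p:\|A\|_{op}\le1\}}\right)^{1/q}.$$
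The set $\Xi[M]$ is a ball of radius $(M-1/M)/2$ and is stable under inversion. We also use the seminorm
$$\|A\|_\circ=\frac1p\min_{s\in\mathbb R}\|A-sI_p\|_*=\frac1p\sup\big\{\langle A,E\rangle:E\in\mathbb S_p^0,\ \|E\|_{op}\le1\big\}\le\frac{\|A\|_F}{\sqrt p}.$$
The Kullback–Leibler divergence is $\mathbb K$.

We assume $n\ge2$, and we express the condition on the dimension through an integer $r\ge1$:
$$p^{r+1}\ge n^{r+2}.\tag{3}$$
For $r=1$ this reads $p\ge n^{3/2}$. If $p\ge n^{1+\varsigma}$, then (3) holds whenever $r+1\ge1/\varsigma$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $r$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

Section 2 treats classes of covariance matrices, Section 3 treats summaries, and Section 4 discusses extensions. Upper bounds are proved in Section 5 and lower bounds in Section 6.

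## 2 Minimax risk over an arbitrary class of covariance matrices

For a nonempty set $\mathcal U$ of positive definite matrices, define
$$R^*[\mathcal U]=\inf_{\widehat\eta}\ \sup_{\beta\in\mathbb R^p,\ \sigma>0,\ \Sigma\in\mathcal U}\mathbb E\big[(\widehat\eta-\eta)^2\big].$$

### 2.1 Two known bounds

For $A\in\mathbb S_p$, the dense estimator of [19] is
$$\widehat\eta^D(A)=\frac{Y^T\big(XAX^T-\operatorname{tr}(XAX^T)I_n/n\big)Y}{(n+1)\|Y\|_2^2}.\tag{4}$$
Let $p\ge n$ and $A,\Sigma\in\Xi[M]$. We apply Theorem 2.1 of [19] to the design $XA^{1/2}$. It states that $\widehat\eta^D(A)$ estimates $\gamma^TA\gamma$ with quadratic risk at most $C\|A^{1/2}\Sigma A^{1/2}\|_{op}^2\,p/n^2$. Since $\|\gamma\|_2^2\le M$, it follows that
$$\mathbb E\big[(\widehat\eta^D(A)-\eta)^2\big]\le C\Big(\frac p{n^2}+\|A-\Omega\|_{op}^2\Big).\tag{5}$$
After whitening the design, Proposition 2.4 of [19] with sparsity $k=p$ gives, for every $\Sigma$ and $p\ge n$,
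$$R^*[\{\Sigma\}]\ge c\Big(\frac p{n^2}\wedge1\Big)\ge\frac cp.\tag{6}$$

### 2.2 Minimax lower bound

Set $a_1=1$, and $a_r=2^{r+4}r^3(r+1)^2$ for $r\ge2$.

**Theorem 2.1.** *Fix $M>1$ and $r\ge1$, and assume (3). Every nonempty Borel set $\mathcal U\subset\Xi[M]$ satisfies*
$$R^*[\mathcal U]\ge c\Big[\Big(\frac p{n^2}\wedge1\Big)+v(\mathcal U)^{2a_r}\Big].\tag{7}$$

Inversion is $M^2$-Lipschitz on $\Xi[M]$, in both the operator and the Frobenius norm. Combining (5) with the case $r=1$ of (7) therefore gives the following.

**Corollary 2.2.** *Assume $p\ge n^{3/2}$, and let $\mathcal V\subset\Xi[M]$ be an operator norm ball with centre $\Sigma_0$ and radius $v$. Then*
$$R^*[\mathcal V]\asymp\Big(\frac p{n^2}\wedge1\Big)+v^2,$$
*and this order is attained by $\widehat\eta^D(\Sigma_0^{-1})$ truncated to $[0,1]$. Every nonempty Borel class $\mathcal U\subset\Xi[M]$ with $\operatorname{vol}(\mathcal U)\ge\operatorname{vol}(\mathcal V)$ satisfies $R^*[\mathcal U]\ge cR^*[\mathcal V]$.*

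An arbitrary class has no symmetry from which to build least favourable priors. We therefore start from a good estimator and show that its existence forces algebraic structure on the class.

**Proposition 2.3.** *Under the assumptions of Theorem 2.1, there is a polynomial map $\mathcal P:\mathbb S_p\to\mathbb S_p$ of degree at most $r-1$ such that*
$$v\Big(\Big\{\Sigma\in\mathcal U:\ \|\Sigma^{-1}-\mathcal P(\Sigma)\|_\circ\le C\sqrt{R^*[\mathcal U]}\Big\}\Big)\ge c\,v(\mathcal U).$$

Here each entry of $\mathcal P(\Sigma)$ is an arbitrary polynomial in the entries of $\Sigma$. The second ingredient says that no such map approximates inversion on a large set.

**Lemma 2.4.** *Let $p\ge r+1$ and $\delta\ge p^{-1/2}$. Every polynomial map $\mathcal P:\mathbb S_p\to\mathbb S_p$ of degree at most $r-1$ satisfies*
$$v\big(\{\Sigma\in\Xi[M]:\ \|\Sigma^{-1}-\mathcal P(\Sigma)\|_\circ\le\delta\}\big)\le C\delta^{1/a_r}.$$

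The idea behind Proposition 2.3 is as follows. Give $\Sigma\beta$ a Gaussian prior, and differentiate the mean of the estimator with respect to the covariance of this prior. At a suitable point, the rescaled gradient is close to $\Omega$. With the help of about $p$ auxiliary design vectors, this gradient can be approximated by a random polynomial in $\Sigma$. The law of the polynomial depends on $\Sigma$, but has density at most $e^{Cp^2}$ with respect to a fixed law. Such a factor changes a volume radius only by a constant.

### 2.3 The threshold $p=n^{3/2}$

The next bound is obtained by the method of Kong and Valiant [12]. We include it only to show the limits of Theorem 2.1.

**Proposition 2.5.** *Let $p\ge n\ge r+1$, and let $\mathcal V$ be the operator norm ball with centre $I_p$ and radius $v\le1/2$. Then $R^*[\mathcal V]\le C(v^{2r}+p^r/n^{r+1})$.*

**Remark 2.1.** If $n\le p=o(n^{3/2})$, the case $r=2$ gives $R^*[\mathcal V]\le Cv^4+o(1)$. Thus $n^{3/2}$ is the exact order of the threshold in Corollary 2.2. If $p=\lceil n^{1+1/(r+1)}\rceil$, then $p^r/n^{r+1}\to0$. Hence $a_r$ cannot be replaced in (7) by any number smaller than $r$.

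## 3 Minimax rates with a summary of $\Sigma$

A *deterministic summary* is a measurable map $S:\Xi[M]\to\{0,1\}^B$. A *randomized summary* is a measurable map $S(\Sigma,\omega)\in\{0,1\}^B$, where the seed $\omega$ has a fixed law and is independent of the data. The estimator may use $(Y,X,S)$ and, in the second case, $\omega$.

We define $R^{\rm det}[B]$ and $R^{\rm rand}[B]$ as the infimum of
$$\sup_{\beta\in\mathbb R^p,\ \sigma>0,\ \Sigma\in\Xi[M]}\mathbb E\big[(\widehat\eta-\eta)^2\big]$$
over all estimators and all summaries of the corresponding kind. The expectation includes the seed.

### 3.1 Deterministic summaries

**Corollary 3.1.** *Fix $M>1$ and $r\ge1$, and assume (3). For every integer $B\ge1$,*
$$c\Big[\Big(\frac p{n^2}\wedge1\Big)+2^{-2a_rB/q}\Big]\le R^{\rm det}[B]\le C\Big[\Big(\frac p{n^2}\wedge1\Big)+2^{-2B/q}\Big].$$
*For $p\ge n^{3/2}$ one may take $r=1$, and the two bounds match. For any fixed $r$, along sequences satisfying (3), $R^{\rm det}[B]\to0$ if and only if $p/n^2\to0$ and $B/p^2\to\infty$.*

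The upper bound comes from rounding $\Omega$ to a net in operator norm. Up to constant factors in the number of bits and in the risk, no deterministic summary improves on this.

### 3.2 Randomized summaries

Let the seed consist of independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_B$ of $\mathbb S_p$ and standard normal variables $\xi_1,\dots,\xi_B$. The encoder sends the signs $s_l$, and the statistician forms $\widehat\Omega$, where
$$s_l=\operatorname{sign}\Big(\langle\Gamma_l,\Omega\rangle+\xi_l\sqrt{M^2p-\|\Omega\|_F^2}\Big),\qquad \widehat\Omega=\frac{M\sqrt{\pi p/2}}{B}\sum_{l=1}^Bs_l\Gamma_l.\tag{8}$$

**Theorem 3.2.** *Fix $M>1$ and $r\ge1$, and assume (3). For every integer $B\ge1$,*
$$R^{\rm rand}[B]\asymp\min\Big\{1,\ \frac p{n^2}\Big(1+\frac{p^2}B\Big)\Big\}.$$
*The upper bound is attained by $\widehat\eta^D(\widehat\Omega)$ truncated to $[0,1]$, and only requires $p\ge n$.*

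**Remark 3.1.** The matrix $\widehat\Omega$ is unbiased, and $\mathbb E\|\widehat\Omega-\Omega\|_F^2=(\pi M^2pq/2-\|\Omega\|_F^2)/B$. Hence $\mathbb E\|\widehat\Omega-\Omega\|_{op}^2\ge cp^2/B$. For $p^3/n^2\ll B\ll p^2$, the estimator is thus consistent although the mean squared operator norm error of $\widehat\Omega$ diverges.

For the lower bound, we link $r+1$ blocks of covariates by random rotations $O_1,\dots,O_r$. The corner block of $\Omega$ is then a multiple of $W=O_r\cdots O_1$. We correlate the first and last blocks of $\Sigma\beta$ through a small multiple of $W$ or of $-W$, and the two signs give different values of $\eta$. The summary and the design together leave the posterior of $W$ so close to Haar measure that the sign cannot be detected.

## 4 Discussion and extensions

### 4.1 Unlabelled observations

Suppose that the statistician also receives $N\le p^{1-\varsigma'}$ design vectors without responses, for a fixed $\varsigma'>0$. Then Theorem 3.2 still holds, with constants depending also on $\varsigma'$ (see the end of Section 6.5). Such a reference panel does not change the order of the risk, whatever the length of the summary.

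### 4.2 Remaining questions

For $r\ge2$, we only show that the best exponent in Theorem 2.1 lies between $r$ and $a_r$. By Proposition 2.3, the value $r$ would follow from Lemma 2.4 with $\delta^{1/r}$ on the right-hand side. This is a deterministic question about polynomial approximation of matrix inversion, and we have not resolved it.

For classes of volume zero, such as exactly sparse precision matrices, Theorem 2.1 gives nothing beyond (6). Our results also leave aside the regime $p=n^{1+o(1)}$.

## 5 Proofs of the upper bounds

### 5.1 Proof of Proposition 2.5

The estimator below is invariant under scaling of $Y$, so we may assume $\operatorname{Var}(y_1)=1$. Form $r+1$ disjoint batches of size $m=\lfloor n/(r+1)\rfloor$. Let $\widehat\gamma$ and $\widehat\gamma'$ be the averages of $y_ix_i$ over two of the batches, and let $\widehat\Sigma_1,\dots,\widehat\Sigma_{r-1}$ be the averages of $x_ix_i^T$ over the others. Define
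$$w_0=\widehat\gamma,\qquad w_j=(I_p-\widehat\Sigma_j)w_{j-1},\qquad T=\sum_{j=0}^{r-1}\langle\widehat\gamma',w_j\rangle.$$
Then $|\mathbb ET-\eta|=|\gamma^T\Omega(I_p-\Sigma)^r\gamma|\le v^r$.

We have $\operatorname{Cov}(\widehat\gamma)=(\Sigma+\gamma\gamma^T)/m$. For fixed $w$, we also have $\operatorname{Cov}(\widehat\Sigma_jw)=[(w^T\Sigma w)\Sigma+\Sigma ww^T\Sigma]/m$. Put $\tau_j=\|\operatorname{Cov}(w_j)\|_{op}$. Since $\mathbb E\|w_j\|_2^2\le C+p\tau_j$, conditioning gives
$$\tau_0\le \frac Cn,\qquad \tau_{j}\le\tau_{j-1}+\frac{C(1+p\tau_{j-1})}n,\qquad \operatorname{Var}\langle\widehat\gamma',w_j\rangle\le C\tau_j+\frac{C(1+p\tau_j)}n.$$
Hence $\tau_j\le Cp^j/n^{j+1}$ and $\operatorname{Var}(T)\le Cp^r/n^{r+1}$.

Let $\widehat s=\|Y\|_2^2/n$, and let $\widehat\eta$ be $T/\widehat s$ truncated to $[0,1]$. Separating the cases $\widehat s\ge1/2$ and $\widehat s<1/2$ shows that $|\widehat\eta-\eta|\le2|T-\eta|+2|\widehat s-1|$. As $\mathbb E(\widehat s-1)^2=2/n$, the result follows. ∎

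### 5.2 Upper bound in Corollary 3.1

Put $u=3\cdot2^{-B/q}$. The set $\Xi[M]$ is a ball of radius less than $M$ in a normed space of dimension $q$. If $u\le1$, it contains a $uM$-net with at most $(3/u)^q=2^B$ points. If $u>1$, its centre alone is such a net. The summary names a point $A$ of the net closest to $\Omega$. We apply (5) and truncate to $[0,1]$. ∎

### 5.3 Upper bound in Theorem 3.2

The argument of the sign in (8) is a centred normal variable of variance $M^2p$, and its covariance with $\Gamma_l$ is $\Omega$. Thus $\mathbb E[s_l\Gamma_l]=\sqrt{2/\pi}\,\Omega/(M\sqrt p)$, so $\mathbb E\widehat\Omega=\Omega$. Since $s_l^2=1$, every fixed $J\in\mathbb S_p$ satisfies
$$\mathbb E\langle\widehat\Omega-\Omega,J\rangle^2\le\frac{\pi M^2p}{2B}\|J\|_F^2.$$
By (4), $\widehat\eta^D(A)=\langle A,J\rangle$, where
$$J=\frac1{n+1}\Big(\frac{X^TYY^TX}{\|Y\|_2^2}-\frac{X^TX}n\Big),\qquad \|J\|_F\le\frac{2\|X\|_{op}^2}n.$$
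This matrix is independent of the seed, and $\mathbb E\|X\|_{op}^4\le Cp^2$ for $p\ge n$. Therefore
$$\mathbb E\big[(\widehat\eta^D(\widehat\Omega)-\widehat\eta^D(\Omega))^2\big]\le C\frac{p^3}{n^2B}.$$
We conclude by (5) with $A=\Omega$, followed by truncation. ∎

## 6 Proofs of the minimax lower bounds

### 6.1 Reduction to two independent experiments

Both lower bounds use a representation that separates the information on $\Sigma$ from the information on $\Sigma\beta$. Put $\kappa=1/(3M)$. For $\Sigma\in\Xi[M]$, the matrix $\Sigma-2\kappa I_p$ has spectrum in $[\kappa,M]$.

Let $U\in\mathbb R^{n\times p}$ have i.i.d. $\mathcal N(0,\Sigma-2\kappa I_p)$ rows. Let $Z,Z'\in\mathbb R^{n\times p}$ and $\xi\in\mathbb R^n$ be standard Gaussian, all four objects being independent. For $b\in\mathbb R^p$, set
$$X=U+\sqrt\kappa\,(Z+Z'),\qquad Y=Zb+\xi.\tag{9}$$
Computing covariances shows that $(Y,X)$ follows (1) with
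$$\beta=\sqrt\kappa\,\Omega b,\qquad \sigma^2=1+\|b\|_2^2-\kappa b^T\Omega b\ge1,\qquad \eta=\frac{\kappa b^T\Omega b}{1+\|b\|_2^2}.$$

Let $\mathcal H=\{H\in\mathbb S_p^0:\|H\|_{op}<1\}$. For $H\in\mathcal H$, draw $b\sim\mathcal N(0,(I_p+H)/p)$ independently of the rest, and call $Q_H$ the resulting law of $(Z,Y)$. This law does not involve $\Sigma$. Given $Z$, the vector $Y$ is centred normal with covariance
$$K_H=I_n+Z(I_p+H)Z^T/p\succeq I_n.$$

Define $\bar\eta(H,\Sigma)=\frac\kappa{2p}\langle\Omega,I_p+H\rangle$. Then
$$\eta-\bar\eta(H,\Sigma)=\frac\kappa2\big(b^T\Omega b-\mathbb E[b^T\Omega b]\big)+\frac\eta2\big(1-\|b\|_2^2\big).$$
We have $\mathbb E\|b\|_2^2=1$, and both $\kappa b^T\Omega b$ and $\|b\|_2^2$ have variance at most $8/p$. Consequently, if an estimator has risk at most $R$ for this $\Sigma$ and all $(\beta,\sigma)$, then under the mixture
$$\big(\mathbb E[(\widehat\eta-\bar\eta(H,\Sigma))^2]\big)^{1/2}\le\sqrt R+3/\sqrt p.\tag{10}$$

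The family $(Q_H)$ varies slowly, as the next lemma shows. Derivatives in $H$ are taken in $\mathbb S_p^0$.

**Lemma 6.1.** *Let $p\ge n$ and $H,H'\in\mathcal H$.*

*(i) $\mathbb K(Q_H,Q_{H'})\le(n/p)^2\|H-H'\|_F^2$.*

*(ii) If $\phi$ is bounded and measurable, then $\Psi(H)=\int\phi\,dQ_H$ is smooth, and for every real $a$,*
$$\|\nabla\Psi(H)\|_F+\|\nabla^2\Psi(H)\|_F\le C\frac np\,\|\phi-a\|_{L^2(Q_H)}.$$

*Proof.* For $E\in\mathbb S_p^0$, the entries of $ZEZ^T$ have second moment $\|E\|_F^2$ off the diagonal and $2\|E\|_F^2$ on it. Thus
$$\mathbb E\|ZEZ^T\|_F^2=n(n+1)\|E\|_F^2.\tag{11}$$
For $K,K'\succeq I_n$, the sum of the two divergences between $\mathcal N(0,K)$ and $\mathcal N(0,K')$ equals
$$\tfrac12\operatorname{tr}\big[K^{-1}(K-K')K'^{-1}(K-K')\big]\le\tfrac12\|K-K'\|_F^2.$$
Together with (11), this proves (i).

For (ii), let $f_K$ be the density of $\mathcal N(0,K)$. Its derivative with respect to $K$ in the direction $\Delta$ is $\frac12\langle\Delta,\nabla_y^2f_K\rangle$. Since $K_H$ is affine in $H$, every tensor $T\in(\mathbb S_p^0)^{\otimes j}$ satisfies
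$$\langle T,\nabla_H^jf_{K_H}\rangle=(2p)^{-j}\langle Z^{\otimes2j}T,\nabla_y^{2j}f_{K_H}\rangle.$$
By orthogonality of Hermite polynomials, for any tensor $V$ of order $k\ge1$ and $K\succeq I_n$,
$$\int\langle V,\nabla_y^kf_K\rangle\,dy=0,\qquad \int\frac{\langle V,\nabla_y^kf_K\rangle^2}{f_K}\,dy\le k!\,\|(K^{-1/2})^{\otimes k}V\|_F^2\le k!\,\|V\|_F^2.$$
In particular, the derivatives in $H$ of $\int\phi(Z,y)f_{K_H}(y)\,dy$ are bounded by polynomials in $Z$. This justifies differentiation under the expectation, and the Cauchy–Schwarz inequality gives
$$|\langle T,\nabla^j\Psi(H)\rangle|\le\frac{\sqrt{(2j)!}}{(2p)^j}\big(\mathbb E\|Z^{\otimes2j}T\|_F^2\big)^{1/2}\|\phi-a\|_{L^2(Q_H)}.$$
For $j=1$ we conclude by (11). For $j=2$ it suffices to prove that $\|\mathbb E(Z^TZ)^{\otimes4}\|_{op}\le Cn^2p^2$.

Let $z\sim\mathcal N(0,I_p)$. By Wick's formula, $\mathbb E(zz^T)^{\otimes k}$ is a sum over the pairings of $k$ row indices and $k$ column indices. A pairing with $i$ pairs among the row indices defines an operator of norm $p^i$. Hence $\|\mathbb E(zz^T)^{\otimes k}\|_{op}\le Cp^{\lfloor k/2\rfloor}$ for $k\le4$.

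Now write $Z^TZ=\sum_{i\le n}z_iz_i^T$, expand the fourth tensor power, and group the terms according to which indices coincide. A partition of $\{1,2,3,4\}$ into blocks of sizes $k_1,\dots,k_s$ contributes at most $Cn^sp^h$, where $h=\sum_l\lfloor k_l/2\rfloor$. Since $h\le2$, $s+h\le4$ and $n\le p$, this is at most $Cn^2p^2$. ∎

### 6.2 Proof of Proposition 2.3

#### 6.2.1 Gaussian expectations as random polynomials

**Lemma 6.2.** *Let $A$ be a smooth map from $\mathbb R^{n\times p}$ to a finite-dimensional Euclidean space, with $A$ and each of its derivatives bounded. Let $m\ge6r^3$ be an integer. There are polynomial maps $\Lambda\mapsto\mathcal Q_u(\Lambda)$ of degree at most $r-1$, indexed by $u\in(\mathbb R^{n\times p})^m$, with the following property. For every positive definite $\Lambda$, if $U_1,\dots,U_m$ are independent with i.i.d. $\mathcal N(0,\Lambda)$ rows, then*
$$\mathbb E\big\|\mathcal Q_{(U_1,\dots,U_m)}(\Lambda)-\mathbb EA(U_1)\big\|^2\le\Big(\frac{2r}m\Big)^r\,\mathbb E\|A(U_1)\|^2.$$

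*Proof.* Let $w$ be uniform on the unit sphere of $\mathbb R^m$, and set $F(u)=\mathbb E_wA(\sum_lw_lu_l)$. Consider the Ornstein–Uhlenbeck operator
$$\mathcal L_\Lambda=\sum_x\big[\langle x,\nabla_x\rangle-\operatorname{tr}(\Lambda\nabla_x^2)\big],$$
where $x$ runs over the $nm$ rows of $u$. It is affine in $\Lambda$. Therefore
$$\mathcal Q_u(\Lambda)=\Big[\prod_{i=1}^{r-1}\Big(1-\frac{\mathcal L_\Lambda}{2i}\Big)F\Big](u)$$
is a polynomial of degree at most $r-1$ in $\Lambda$. For $r=1$ it is just $F(u)$.

Fix $\Lambda$, and let $A=\sum_kA_k$ be the Hermite decomposition of $A$ under the law of $U_1$. For each unit vector $w$, the matrix $\sum_lw_lU_l$ has the law of $U_1$. Hence the component of degree $k$ of $F$ is $F_k(u)=\mathbb E_wA_k(\sum_lw_lu_l)$. Mehler's formula gives
$$\mathbb E\|F_k\|^2=\mathbb E\langle w,w'\rangle^k\ \mathbb E\|A_k\|^2,$$
where $w'$ is an independent copy of $w$. The moment $\mathbb E\langle w,w'\rangle^k$ vanishes for odd $k$, and equals $\prod_{i=0}^{j-1}\frac{2i+1}{2i+m}$ for $k=2j$.

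By integration by parts, $\mathcal L_\Lambda$ multiplies the component of degree $k$ by $k$. The product defining $\mathcal Q$ thus preserves $F_0=\mathbb EA(U_1)$ and annihilates $F_2,\dots,F_{2r-2}$. For $j\ge r$, it multiplies $F_{2j}$ by $\pm\binom{j-1}{r-1}$. The quantity to be bounded therefore equals
$$\sum_{j\ge r}\theta_j\,\mathbb E\|A_{2j}\|^2,\qquad \theta_j=\binom{j-1}{r-1}^2\prod_{i=0}^{j-1}\frac{2i+1}{2i+m}.$$
For $j\ge r$ we have $j-r+1\ge j/r$, so
$$\Big(\frac j{j-r+1}\Big)^2-1=\frac{(r-1)(2j-r+1)}{(j-r+1)^2}\le\frac{2r^2(r-1)}j\le\frac{m-1}{2j+1}.$$
This says that $\theta_{j+1}\le\theta_j$. Hence $\theta_j\le\theta_r\le(2r/m)^r$. ∎

#### 6.2.2 From an estimator to a polynomial

Take an estimator $\widehat\eta$ with values in $[0,1]$ and maximal risk at most $2R^*[\mathcal U]$ over $\mathcal U$. Put $\delta=\sqrt{2R^*[\mathcal U]}+3/\sqrt p$. By (6), $\delta\le C\sqrt{R^*[\mathcal U]}$. Define
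$$\phi(u,z,y)=\mathbb E_{Z'}\,\widehat\eta\big(y,\,u+\sqrt\kappa(z+Z')\big),\qquad A_H(u)=\frac{2p}\kappa\,\nabla_H\int\phi(u,\cdot,\cdot)\,dQ_H.$$
These functions do not depend on $\Sigma$. Because of the convolution with $Z'$, they are smooth in $u$, and each derivative is bounded.

Now fix $\Sigma\in\mathcal U$. With $U$ as in (9), set
$$\Phi(H)=\mathbb E\int\phi(U,\cdot,\cdot)\,dQ_H,\qquad g(H)=\mathbb EA_H(U)=\frac{2p}\kappa\nabla\Phi(H).$$
We combine (10), Jensen's inequality, and Lemma 6.1(ii) with $a=\bar\eta(H,\Sigma)$. For all $H\in\mathcal H$, this yields
$$|\Phi(H)-\bar\eta(H,\Sigma)|\le\delta,\qquad \|\nabla g(H)\|_F\le Cn\delta,\qquad \mathbb E\|A_H(U)\|_F^2\le Cn^2\delta^2.\tag{12}$$

**Step 1: a point where the gradient is close to $\Omega$.** Let $s=1/(32\sqrt p)$. Let $G$ be a centred Gaussian vector of $\mathbb S_p^0$ with covariance $s^2\,\mathrm{Id}$, conditioned on $\|G\|_{op}\le1/4$. By Lemma A.1(i), the conditioning event has probability at least $1/2$.

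For $H\in\mathbb S_p^0$ with $\|H\|_{op}\le1/2$, put
$$e(H)=\mathbb E\big[\Phi(H+G)-\bar\eta(H+G,\Sigma)\big].$$
Let $H_0$ minimize $e(H)+5\delta\|H\|_{op}$ on this ball. Since $|e|\le\delta$, comparison with $H=0$ gives $\|H_0\|_{op}\le2/5$. The minimizer is thus interior, and
$$|\langle\nabla e(H_0),E\rangle|\le5\delta\|E\|_{op}\qquad\text{for all }E\in\mathbb S_p^0.$$
With $\widehat H=H_0+G$, this means that $\|\mathbb Eg(\widehat H)-\Omega\|_\circ\le10\delta/\kappa$.

A Gaussian law of covariance $s^2\,\mathrm{Id}$ conditioned on a convex set satisfies the Poincaré inequality $\operatorname{Var}(f)\le s^2\mathbb E\|\nabla f\|^2$ [5]. Applying it to each coordinate of $g$ and using (12), we get
$$\mathbb E\|g(\widehat H)-\mathbb Eg(\widehat H)\|_\circ^2\le\frac{s^2}p\,Cn^2\delta^2\le C\delta^2.$$
Hence $\mathbb E\|g(\widehat H)-\Omega\|_\circ\le C\delta$.

**Step 2: polynomial approximation.** Let $m=\lceil6r^3p/n\rceil$, so that $2r/m\le n/p$ and $nm\le7r^3p$. For $t=(H,u)$ with $H\in\mathcal H$, apply Lemma 6.2 to $A_H$ and set $\mathcal P_t(\Sigma')=\mathcal Q_u(\Sigma'-2\kappa I_p)$. Set $\mathcal P_t=0$ if $H\notin\mathcal H$. The family $(\mathcal P_t)$ is measurable in $t$ by its explicit formula, and it does not depend on $\Sigma$.

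Let $T=(\widehat H,U_1,\dots,U_m)$, where the $U_l$ are copies of $U$, independent of each other and of $\widehat H$. Conditioning on $\widehat H$ and using (12) and (3), we obtain
$$\mathbb E\|\mathcal P_T(\Sigma)-g(\widehat H)\|_\circ^2\le\frac1p\Big(\frac np\Big)^rCn^2\delta^2=C\delta^2\frac{n^{r+2}}{p^{r+1}}\le C\delta^2.$$
By Step 1 and Markov's inequality, there is a constant $C_0$, depending only on $M$ and $r$, such that
$$\mathbb P\big[\|\Sigma^{-1}-\mathcal P_T(\Sigma)\|_\circ\le C_0\delta\big]\ge1/2.\tag{13}$$

**Step 3: change of measure.** Let $\mathbb P_*$ be the law under which $\widehat H\sim\mathcal N(0,2s^2\,\mathrm{Id})$ and the $nm$ rows are $\mathcal N(0,MI_p)$, all independently. This law does not depend on $\Sigma$.

For each row, the density of its true law with respect to $\mathcal N(0,MI_p)$ is at most $(M/\kappa)^{p/2}$. For $\widehat H$, the density ratio at a point $H$ is at most
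$$2\cdot2^{q/2}\exp\Big(\frac{\|H\|_F^2}{4s^2}-\frac{\|H-H_0\|_F^2}{2s^2}\Big)\le2\cdot2^{q/2}\exp\Big(\frac{\|H_0\|_F^2}{2s^2}\Big)\le e^{Cp^2}.$$
Since $nm\le7r^3p$, the law of $T$ has density at most $e^{Cp^2}$ with respect to $\mathbb P_*$.

It follows that, for every $\Sigma\in\mathcal U$, the event in (13) has $\mathbb P_*$-probability at least $e^{-Cp^2}$. We integrate over $\mathcal U$ and use Fubini's theorem. Some value $t$ then satisfies
$$\operatorname{vol}\{\Sigma\in\mathcal U:\|\Sigma^{-1}-\mathcal P_t(\Sigma)\|_\circ\le C_0\delta\}\ge e^{-Cp^2}\operatorname{vol}(\mathcal U).$$
Taking $q$-th roots proves Proposition 2.3. ∎

### 6.3 Proof of Lemma 2.4

Call $\mathcal E$ the set in the statement, and assume that it is nonempty. Since $v(\mathcal E)\le M$, we may assume that $5M(r+1)\delta<1$.

#### 6.3.1 The case $r=1$

Here $\mathcal P$ is constant. Fix $\Sigma_0\in\mathcal E$. For each $\Sigma\in\mathcal E$ there is a real $s$ such that $\|\Sigma^{-1}-\Sigma_0^{-1}-sI_p\|_*\le2\delta p$. Taking traces gives $|s|\le M+2$. After rounding $s$ to a grid of mesh $\delta$, the inverses of the elements of $\mathcal E$ are covered by at most $C/\delta$ nuclear norm balls of radius $3\delta p$.

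Inversion is $M^2$-Lipschitz on $\Xi[M]$, so Lemma A.1(ii) gives
$$\operatorname{vol}(\mathcal E)\le M^{2q}\,\frac C\delta\Big(\frac{C\delta}{\sqrt p}\Big)^q.$$
As $1/\delta\le\sqrt p\le e^q$, we obtain $v(\mathcal E)\le C\delta$.

#### 6.3.2 The case $r\ge2$

Let $d=\lfloor p/(r+1)\rfloor\ge p/(2r+2)$. Divide the last $(r+1)d$ coordinates into consecutive blocks of size $d$, numbered $0,\dots,r$. Write the Cholesky factorization $\Sigma=LL^T$. On $\Xi[M]$ we have $\|L\|_{op}\le\sqrt M$.

We treat the subdiagonal blocks $A_j=L_{j,j-1}$, $1\le j\le r$, as variables, and fix all the other entries of $L$. Suppose that the corresponding section of $\mathcal E$ is nonempty. Let $\alpha$ be its probability when $A_1,\dots,A_r$ are independent and uniform on the operator norm ball of radius $\sqrt M$ in $\mathbb R^{d\times d}$. We first bound $\alpha$.

Draw two independent copies $(A_j^0)_j$ and $(A_j^1)_j$. For $e\in\{0,1\}^r$, let $\Sigma^e$ be the matrix corresponding to $(A_1^{e_1},\dots,A_r^{e_r})$. One application of the Cauchy–Schwarz inequality for each coordinate gives
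$$\mathbb P[\Sigma^e\in\mathcal E\text{ for all }e]\ge\alpha^{2^r}.\tag{14}$$

The $A_j$ occupy different block columns of $L$. Hence $LL^T$ is a sum of terms that each involve at most one $A_j$. It follows that $\mathcal P(LL^T)$ is a sum of terms that each omit at least one $A_j$, and so $\sum_e(-1)^{|e|}\mathcal P(\Sigma^e)=0$.

Next, the corner block of $\Sigma^{-1}$ is $(\Sigma^{-1})_{r0}=L_{rr}^{-T}(L^{-1})_{r0}$, and
$$(L^{-1})_{r0}=\sum_{0=i_0<\dots<i_h=r}(-1)^hL_{i_hi_h}^{-1}L_{i_hi_{h-1}}L_{i_{h-1}i_{h-1}}^{-1}\cdots L_{i_1i_0}L_{i_0i_0}^{-1}.$$
Only the path $0<1<\dots<r$ involves every $A_j$. With $\Delta_j=A_j^0-A_j^1$, we obtain
$$\sum_e(-1)^{|e|}\big[(\Sigma^e)^{-1}-\mathcal P(\Sigma^e)\big]_{r0}=\pm L_{rr}^{-T}L_{rr}^{-1}\Delta_rL_{r-1,r-1}^{-1}\cdots\Delta_1L_{00}^{-1}.\tag{15}$$
Multiples of the identity do not affect the corner block. On the event in (14), the nuclear norm of (15) is therefore at most $2^r\delta p\le2^{r+1}(r+1)\delta d$.

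Put $t=[5M(r+1)\delta]^{1/r}<1$ and $k=\lfloor d/(2r)\rfloor+1$. Suppose that each $\Delta_j$ has fewer than $k$ singular values in $[0,2\sqrt Mt]$. Each of the $r+2$ inverse factors in (15) has singular values at least $M^{-1/2}$. The product then multiplies norms by at least $2^rt^r/M$ on a subspace of dimension at least $d-r(k-1)\ge d/2$. Its nuclear norm is thus at least $5\cdot2^{r-1}(r+1)\delta d$, which exceeds the bound above. So, on the event in (14), some $\Delta_j/(2\sqrt M)$ has at least $k$ singular values in $[0,t]$.

The unordered singular values of a uniform matrix in the unit operator norm ball of $\mathbb R^{d\times d}$ have density proportional to $\prod_{i<j}|s_i^2-s_j^2|$ on $[0,1]^d$. By Jensen's inequality, the normalizing integral is at least $e^{-Cd^2}$. The probability that at least $k$ of them lie in $[0,t]$ is thus at most
$$e^{Cd^2}\binom dk\,t^k\,t^{k(k-1)}\le e^{C'd^2}t^{k^2}.$$
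The law of $\Delta_j/(2\sqrt M)$ has density at most $2^{d^2}$ with respect to this uniform law. Since $k\ge d/(2r)$ and $d^2\ge q/[4(r+1)^2]$, we deduce from (14) that
$$\alpha^{2^r}\le e^{Cp^2}\delta^{d^2/(4r^3)},\qquad\text{hence}\qquad\alpha\le e^{Cp^2}\delta^{q/a_r}.$$

It remains to integrate over the fixed entries of $L$. The Jacobian of $L\mapsto LL^T$ is $2^{p(p-1)/4}\,2^p\prod_i\ell_i^{\,p-i+1}$, where the $\ell_i\le\sqrt M$ are the diagonal entries of $L$. It is thus at most $e^{Cp^2}$. For a nonempty section, the squares of the fixed entries sum to at most $Mp$, and so do those of any admissible $(A_1,\dots,A_r)$. The whole product domain therefore lies in a Euclidean ball of radius $\sqrt{2Mp}$ in $\mathbb R^q$. By Lemma A.1(ii),
$$\operatorname{vol}(\mathcal E)\le e^{Cp^2}\delta^{q/a_r}(C/\sqrt p)^q,$$
and $v(\mathcal E)\le C\delta^{1/a_r}$. ∎

### 6.4 Proof of Theorem 2.1 and of the lower bound in Corollary 3.1

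The first term in (7) comes from (6). If $p\le r$, then (6) also gives the second term, because $v(\mathcal U)\le M$.

Otherwise, we apply Proposition 2.3 and then Lemma 2.4 with $\delta=C\sqrt{R^*[\mathcal U]}$. By (6), the constant can be enlarged so that $\delta\ge p^{-1/2}$. We obtain $v(\mathcal U)\le CR^*[\mathcal U]^{1/(2a_r)}$, which proves Theorem 2.1.

A deterministic summary partitions $\Xi[M]$ into at most $2^B$ Borel cells. One of them, $\mathcal U$, satisfies $v(\mathcal U)\ge2^{-B/q}(M-1/M)/2$. The summary is constant on this cell, so the maximal risk is at least $R^*[\mathcal U]$. The lower bound in Corollary 3.1 follows from (7). ∎

### 6.5 Lower bound in Theorem 3.2

Fix a summary and an estimator, and let $R$ be their maximal risk. For a fixed $\Sigma$, the pair $(\omega,S)$ is independent of the data. Averaging over it and applying (6) gives
$$R\ge c\Big(\frac p{n^2}\wedge1\Big)\ge\frac cp.\tag{16}$$
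It remains to prove that $R\ge c/(1+n^2B/p^3)$.

If $p<(r+1)(2n+6)$, then (3) bounds $n$ in terms of $r$, and (16) suffices. Otherwise, the even integer $d=2\lfloor p/(2r+2)\rfloor$ satisfies $d\ge2n+4$ and $d\ge p/(2r+2)$.

#### 6.5.1 General arguments

Choose disjoint blocks of $d$ coordinates, numbered $0,\dots,r$. Let $O_1,\dots,O_r$ be independent with the Haar law $\mu$ on $SO(d)$, and put $\rho=(1-1/M)/6$. Let $\Sigma$ coincide with $I_p$ except for the blocks
$$\Sigma_{j,j-1}=\rho O_j,\qquad\Sigma_{j-1,j}=\rho O_j^T,\qquad1\le j\le r.$$
Write $W_0=I_d$, $W_j=O_j\cdots O_1$ and $W=W_r$. Let $P$ be the adjacency matrix of the path on $\{0,\dots,r\}$.

On the chosen blocks, $\Sigma$ is the conjugate of $(I_{r+1}+\rho P)\otimes I_d$ by $\operatorname{diag}(W_0,\dots,W_r)$. Hence $\|\Sigma-I_p\|_{op}\le2\rho$, so $\Sigma\in\Xi[M]$. Moreover, $\operatorname{tr}\Omega$ is deterministic, and
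$$\Omega_{r0}=\lambda W,\qquad\lambda=\frac{(-\rho)^r}{\det(I_{r+1}+\rho P)}.$$
Hadamard's inequality gives $|\lambda|\ge\rho^r$.

Let $H(W)\in\mathbb S_p^0$ have block $(r,0)$ equal to $W$, block $(0,r)$ equal to $W^T$, and zeros elsewhere. Its operator norm is one. For $t\in(0,1/2]$ to be chosen later, we define two hypotheses by using the construction of Section 6.1 with $H=\pm tH(W)$. The values $\eta_\pm=\bar\eta(\pm tH(W),\Sigma)$ are deterministic, and
$$|\eta_+-\eta_-|=2\kappa t|\lambda|d/p\ge ct.\tag{17}$$

We now give the statistician more information. Let $G_1,\dots,G_r$ be independent standard Gaussian $d\times n$ matrices, and let $\mathcal D=(G_j,O_jG_j)_{j\le r}$. The matrix $U$ of (9) can be simulated from $\mathcal D$ in two steps.

1. For each $j$, place $\sqrt\rho\,G_j^T$ in block column $j-1$ and $\sqrt\rho\,(O_jG_j)^T$ in block column $j$. Add these $r$ matrices.
2. The rows of the sum have the required off-diagonal covariances, and known coordinate variances at most $2\rho\le1-2\kappa$. Add independent Gaussian noise to bring each variance to $1-2\kappa$.

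It is thus enough to consider the laws $\mathbf P_\pm$ of $(\mathcal D,\omega,S,Z,Y)$. The triple $(\mathcal D,\omega,S)$ has the same law under both hypotheses. Let $\nu$ be the conditional law of $W$ given this triple. Given the rotations, $(Z,Y)$ is independent of the triple. Its conditional law given the triple is therefore
$$Q_\pm=\int Q_{\pm tH(W)}\,\nu(dW).$$
Since $d$ is even, $\mu$ is invariant under $W\mapsto-W$. The law $\bar Q=\int Q_{\pm tH(W)}\,\mu(dW)$ thus does not depend on the sign.

Equip $SO(d)$ with the bi-invariant geodesic distance
$$\operatorname{dist}(V,V')=\min\{\|A\|_F:A^T=-A,\ V'=e^AV\},$$
which lies between $\|V-V'\|_F$ and $\pi\sqrt d$. Let $\mathcal W$ be the associated quadratic Wasserstein distance. We apply the joint convexity of $\mathbb K$ to an optimal coupling of $\nu$ and $\mu$. With Lemma 6.1(i), this gives
$$\mathbb K(Q_\pm,\bar Q)\le2t^2\frac{n^2}{p^2}\,\mathcal W^2(\nu,\mu).$$
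By Pinsker's inequality and the triangle inequality,
$$\|\mathbf P_+-\mathbf P_-\|_{TV}\le2t\,\frac np\,\big(\mathbb E\,\mathcal W^2(\nu,\mu)\big)^{1/2}.\tag{18}$$

**Lemma 6.3.** *If $d\ge2n+4$, then $\mathbb E\,\mathcal W^2(\nu,\mu)\le C\big[B/d+d(2n/d)^r\big]$.*

This lemma is proved below. Together with (18) and (3), it yields
$$\|\mathbf P_+-\mathbf P_-\|_{TV}^2\le Ct^2\Big(\frac{n^2B}{p^3}+\frac{n^{r+2}}{p^{r+1}}\Big)\le Ct^2\Big(1+\frac{n^2B}{p^3}\Big).$$
Choose $t^2=c_0/(1+n^2B/p^3)$, with $c_0\le1/4$ so small that the total variation distance is at most $1/2$. Le Cam's two-point inequality gives
$$\max_\pm\mathbf E_\pm\big[(\widehat\eta-\eta_\pm)^2\big]\ge(\eta_+-\eta_-)^2/8.$$
We apply (10) conditionally on the rotations and use (17) to get $\sqrt R+3/\sqrt p\ge ct$. By (16), the left-hand side is at most $C\sqrt R$. This proves the lower bound. ∎

#### 6.5.2 Control of the posterior (Proof of Lemma 6.3)

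Let $\Pi_j$ be the orthogonal projector onto the column span of $G_j$. Let $\mathcal G_j\simeq SO(d-n)$ be the subgroup that fixes this span pointwise. Given $\mathcal D$, the rotations are independent, and $O_j$ is uniform on a coset $\widetilde O_j\mathcal G_j$.

Let $\nu_j$ be the conditional law of $W_j$ given $\mathcal D$. It depends only on the first $j$ pairs in $\mathcal D$. We bound $\mathcal W(\nu_r,\mu)$ and $\mathcal W(\nu,\nu_r)$ in turn.

**Effect of the design.** Condition on the first $j-1$ pairs, and take an optimal coupling $(V,V')$ of $\nu_{j-1}$ and $\mu$, independent of the $j$-th pair. Write $V'=e^AV$ with $\|A\|_F=\operatorname{dist}(V,V')$. Put $A_0=(I_d-\Pi_j)A(I_d-\Pi_j)$, so that $e^{A_0}\in\mathcal G_j$.

Given the $j$-th pair, let $O$ be uniform on $\widetilde O_j\mathcal G_j$ and independent of $(V,V')$. Then $OV$ has law $\nu_j$. The matrix $Oe^{-A_0}$ is again uniform on the coset and independent of $(V,V')$, so $Oe^{-A_0}V'$ has law $\mu$. The exponential map is $1$-Lipschitz on skew-symmetric matrices, and hence
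$$\operatorname{dist}^2(OV,Oe^{-A_0}V')=\operatorname{dist}^2(e^{A_0},e^A)\le\|A-A_0\|_F^2\le2\|\Pi_jA\|_F^2.$$
The projector $\Pi_j$ is independent of $A$, and $\mathbb E\Pi_j=(n/d)I_d$. Therefore $\mathbb E\,\mathcal W^2(\nu_j,\mu)\le(2n/d)\,\mathbb E\,\mathcal W^2(\nu_{j-1},\mu)$. By induction,
$$\mathbb E\,\mathcal W^2(\nu_r,\mu)\le\pi^2d\,(2n/d)^r.$$

**Effect of the summary.** We use the following consequence of the Bakry–Émery criterion and the Otto–Villani theorem [3, 15]. If a compact connected Riemannian manifold has Ricci curvature at least $K>0$, then its uniform law $m$ satisfies $\mathcal W^2(m',m)\le(2/K)\,\mathbb K(m',m)$ for every law $m'$.

With the Frobenius metric, $SO(d-n)$ has Ricci curvature $(d-n-2)/4\ge d/8$. The same holds for the product of the $r$ cosets. The uniform law $m$ on this product is the conditional law of $(O_1,\dots,O_r)$ given $(\mathcal D,\omega)$. Let $m'$ be the conditional law given $(\mathcal D,\omega,S)$. Then $\mathbb E\,\mathbb K(m',m)$ is the conditional mutual information between the rotations and $S$, so it is at most $B\log2$.

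The map $(O_1,\dots,O_r)\mapsto W$ is $\sqrt r$-Lipschitz. It follows that
$$\mathbb E\,\mathcal W^2(\nu,\nu_r)\le\frac{16rB\log2}{d}.$$
The triangle inequality completes the proof. ∎

**Unlabelled observations.** In the setting of Section 4.1, increase $r$ until $(n\vee N)^r\le p^{r-1}$, and give each $G_j$ a total of $n+N$ columns. The extra design vectors can then be simulated from $\mathcal D$, while (16), (17) and (18) are unchanged. For $p$ larger than a constant, Lemma 6.3 with $n+N$ in place of $n$ gives $\mathbb E\,\mathcal W^2(\nu,\mu)\le C(B/p+1)$, and the same choice of $t$ applies. Bounded $p$ is covered by (16).

## Appendix A. Auxiliary lemma

**Lemma A.1.** *(i) A standard Gaussian vector of $\mathbb S_p$ has expected operator norm at most $2\sqrt p$. For $\mathbb S_p^0$, the bound is $4\sqrt p$.*

*(ii) The subsets $\{\|A\|_{op}\le1\}\subset\{\|A\|_F\le\sqrt p\}\subset\{\|A\|_*\le p\}$ of $\mathbb S_p$ have volumes between $(c/\sqrt p)^q$ and $(C/\sqrt p)^q$, with numerical constants.*

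*Proof.* A standard Gaussian vector of $\mathbb S_p$ is $\Gamma=(G+G^T)/2$, where $G$ has i.i.d. standard normal entries, and $\mathbb E\|G\|_{op}\le2\sqrt p$. Projecting onto $\mathbb S_p^0$ at most doubles the operator norm. This proves (i).

The matrix $\Gamma/(4\sqrt p)$ lies in the unit operator norm ball with probability at least $1/2$, and its density is at most $(8p/\pi)^{q/2}$. This gives the lower bound in (ii).

The unit balls of the operator and nuclear norms are polar to each other. By the Blaschke–Santaló inequality, the product of their volumes is at most the squared volume of the Euclidean unit ball, hence at most $(C/p)^{2q}$. The upper bound follows from the lower bound. ∎

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016. arXiv:1511.06099.

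[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[6] T. T. Cai and Z. Guo. Semi-supervised inference for explained variance in high-dimensional linear regression and its applications. *J. R. Stat. Soc. B* 82, 2020.

[7] K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.

[8] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101, 2014.

[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47, 1974.

[10] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28, 2018.

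[11] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

[12] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

[13] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.

[14] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Ann. Appl. Probab.* 19, 2009.

[15] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[16] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59, 2013.

[17] M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

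[18] S. J. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[19] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24(4B), 3683–3710, 2018. Statement numbers refer to arXiv:1602.08006.
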